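# Undirected Vertex Connectivity Augmentation within an Additive Constant in the Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank and Jordán [1995] determined the minimum number of arcs that make a digraph $k$-vertex-connected, and Végh and Benczúr [2008] found these arcs by a combinatorial algorithm. For undirected graphs, the complexity of the problem is open when $k$ is part of the input. We solve the undirected problem in polynomial time up to an additive constant in the connectivity. Given any simple graph and a budget $b$, we add at most $b$ edges and reach connectivity at least $k^*-23$, where $k^*$ is the best connectivity attainable with $b$ edges. The exact problem remains open.

The algorithm greedily adds edges that lower the directed optimum by two, and finishes with a directed solution. We show that the number of arcs in this last step is at most a constant times the number of set pairs in an optimal dual solution. Lowering the target connectivity by a constant pays for these arcs.

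Categories and Subject Descriptors: G.2.2 [**Discrete Mathematics**]: Graph Theory—*Graph algorithms*

Additional Key Words and Phrases: Vertex connectivity augmentation, set pairs, additive approximation

## 1. Introduction

In vertex connectivity augmentation we are given a simple graph $G$ on $n$ vertices, and we may join any two of its vertices by a new edge. Let $a_k(G)$ be the least number of new edges that make $G$ $k$-connected, where $k\le n-1$. An equivalent task is to find the highest connectivity that a budget of $b$ new edges can buy.

For digraphs, the problem was solved by Frank and Jordán [1995] with the ellipsoid method. Végh and Benczúr [2008] gave a combinatorial algorithm and named the undirected case as a major open problem. That case is known to be polynomial for each fixed $k$ [Jackson and Jordán 2005] and when $G$ is already $(k-1)$-connected [Végh 2011]. It is fixed-parameter tractable in $k$ and $b$ together [Korhonen and Thorup 2026]. For $k=n-3$ it is equivalent to finding a maximum square-free 2-matching [Bérczi and Kobayashi 2012], for which Noguchi and Terao [2026] give an approximation scheme.

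For arbitrary $k$, one can find a solution with $O(k^2)$ edges more than the optimum [Jackson and Jordán 2000; Ishii and Nagamochi 2000]. One can also use the directed problem. Replace each edge of $G$ by two opposite arcs, and let $\nu_k(G)$ be the least number of new arcs that make this digraph $k$-connected. Then

$$\nu_k(G)/2\le a_k(G)\le \nu_k(G),$$

which gives a 2-approximation. Neither guarantee keeps the connectivity near its optimum when the budget must be respected. For example, if $G$ consists of two large cliques, each new edge buys a whole unit of connectivity.

We prove that the loss can be bounded by an absolute constant.

**THEOREM 1.1.** *There is a deterministic polynomial-time algorithm that, given a simple graph $G$ and an integer $b\ge0$, adds at most $b$ edges to $G$ and obtains a graph of connectivity at least $k^*-23$. Here $k^*$ is the highest connectivity obtainable by adding at most $b$ edges.*

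As far as we know, no additive $o(k^*)$ guarantee was available before. Theorem 1.1 follows from a constructive comparison of the two problems. The factor of two between them disappears if the target is shifted by a constant.

**THEOREM 1.2.** *For every simple graph $G$ on $n$ vertices and every $k$ with $24\le k\le n-1$,*

$$a_{k-23}(G)\le \nu_k(G)/2\le a_k(G).$$

*At most $\nu_k(G)/2$ edges that make $G$ $(k-23)$-connected can be found in polynomial time.*

Our algorithm adds an edge whenever this lowers the directed optimum by two. When no such edge is left, it takes an optimal set of arcs and forgets their directions. Suppose that an optimal dual solution consists of $r$ set pairs. The main work is to show that only $O(r)$ arcs are left for the last step. This suffices, because each unit added to the target raises the directed optimum by at least $r$.

To bound the remaining arcs, we view each as an undirected edge of weight $1/2$ and arrange these edges into odd cycles of an auxiliary graph. The constraints at the two ends of an edge cannot both be complicated: at one of the ends, the incident edges that matter are linearly ordered by the constraints they cover. If too many edges remain, we can push weight upwards in one of these orders. Some edge then gets weight above $1/2$, and the greedy step could have continued.

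Several tools come from earlier work. Uncrossing of set pairs, and adding edges one at a time while tracking the optimum, are due to Frank and Jordán [1995]. We use the poset language of Végh and Benczúr [2008]. Cross-free subfamilies were used by Frank and Végh [2008], and symmetric posets by Fleiner [1997] and Végh [2011]. Comparing the sizes of the sides of separations goes back to Mader [1972], and alternating along cycles is the standard argument for fractional matchings [Balinski 1965].

Section 2 collects the properties of set pairs that we need. Section 3 gives the algorithm and its analysis. Section 4 derives the two theorems, and Section 5 bounds the running time.

## 2. Poset Properties of the Symmetric Set Pairs

Fix a simple graph $G=(V,E)$ and an integer $k$ with $1\le k\le n-1$. Put $d=n-k$. A *pair* $w=(w^-,w^+)$ consists of two disjoint nonempty vertex sets with no edge of $G$ between them. Its *demand* is

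$$p(w)=|w^-|+|w^+|-d=k-|V\setminus(w^-\cup w^+)|,$$

which may be negative. Its *mirror* is $\bar w=(w^+,w^-)$, and its *height* is $h(w)=|w^-|-|w^+|$. We write $u\le w$ if $u^-\subseteq w^-$ and $u^+\supseteq w^+$. Height is strictly increasing in this order, and mirroring reverses the order.

Pairs $u,w$ are *dependent* if $u^-\cap w^-\ne\emptyset$ and $u^+\cap w^+\ne\emptyset$, and *independent* otherwise. They *cross* if they are dependent and incomparable. A family is *cross-free* if no two of its members cross. Dependent pairs define the pairs

$$u\wedge w=(u^-\cap w^-,\;u^+\cup w^+),\qquad u\vee w=(u^-\cup w^-,\;u^+\cap w^+),$$

and $p(u)+p(w)=p(u\wedge w)+p(u\vee w)$.

An arc $(a,b)$ *covers* $w$ if $a\in w^-$ and $b\in w^+$. An arc that covers two comparable pairs covers every pair between them. For a nonnegative vector $x$ on the arcs, let $x(A,B)$ be the total weight of the arcs from $A$ to $B$. We write $x(w)=x(w^-,w^+)$, and $|x|$ for the total weight. The *arcs of $x$* are those of positive weight. Reversing all arcs gives the vector $\bar x$, and $x$ is *symmetric* if $x=\bar x$.

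We call $x$ a *cover* if $x(w)\ge p(w)$ for all pairs $w$. A pair is *tight* if equality holds. For an edge set $F$, let $\overleftrightarrow F$ have weight 1 on both orientations of each edge of $F$.

**THEOREM 2.1** [Frank and Jordán 1995]. *An integer vector is a cover if and only if adding its arcs to $\overleftrightarrow E$ gives a $k$-connected digraph. The minimum size $\nu(G)=\nu_k(G)$ of an integer cover equals the maximum total demand of a family of pairwise independent pairs.*

No arc covers two independent pairs, so fractional covers also have size at least $\nu(G)$. A *minimum cover* is a possibly fractional cover of size $\nu(G)$.

For dependent pairs $u,w$ we have the identity

$$x(u)+x(w)=x(u\wedge w)+x(u\vee w)+x(u^-\setminus w^-,u^+\setminus w^+)+x(w^-\setminus u^-,w^+\setminus u^+).\tag{1}$$

It immediately gives the following.

**LEMMA 2.2.** *Let $u,w$ be dependent pairs, both tight for a cover $x$. Then $u\wedge w$ and $u\vee w$ are tight. Every arc of $x$ that covers $u$ has its tail in $w^-$ or its head in $w^+$.*

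**LEMMA 2.3.**

(a) *If $u,w$ are dependent and a pair $e$ crosses neither of them, then $e$ crosses neither $u\wedge w$ nor $u\vee w$.*

(b) *Let $\mathcal E$ be cross-free and let $x\ge0$. Suppose that $x(e)=p(e)$ for all $e\in\mathcal E$, and that $x(w)\ge p(w)$ for all $w$ crossing no member of $\mathcal E$. Then $x$ is a cover.*

PROOF. (a) By mirroring, it suffices to consider $u\wedge w$. Suppose that $e$ is dependent with it. Then $e^-$ meets $u^-\cap w^-$, and $e^+$ meets, say, $u^+$. Thus $e$ is comparable with $u$. If $e\ge u$ we are done. Otherwise $e^+\supseteq u^+$ meets $w^+$, so $e$ is also comparable with $w$. Hence $e\ge w\ge u\wedge w$, or $e\le u\wedge w$.

(b) Use induction on the number of members of $\mathcal E$ that $w$ crosses. If $w$ crosses $e\in\mathcal E$, then by (a), both $w\wedge e$ and $w\vee e$ cross fewer members. By (1),

$$x(w)\ge p(w\wedge e)+p(w\vee e)-p(e)=p(w).\qquad\square$$

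The next lemma is specific to vertex connectivity.

**LEMMA 2.4.** *Let $x$ be a cover.*

(a) *If $w$ is tight and $|w^-|\ge2$, then $x(a,w^+)\le1$ for all $a\in w^-$, and $|w^+|\le d$.*

(b) *Let $d$ be even. Let $u,w$ be tight pairs of positive demand with $2\le|u^-|\le|u^+|$ and $2\le|w^-|\le|w^+|$. If $u^-\cap w^-\neq\emptyset$, then $u$ and $w$ are dependent.*

PROOF. (a) The pair $(w^--a,w^+)$ has demand $p(w)-1$, so $x(a,w^+)\le1$. Summing over $a$ gives $p(w)\le|w^-|$, that is, $|w^+|\le d$.

(b) Both $u^+$ and $w^+$ have at least $d/2+1$ vertices. Suppose that they are disjoint, and take $a\in u^-\cap w^-$. The pair $(\{a\},u^+\cup w^+)$ has demand at least 3. By (a), it receives weight at most 2, a contradiction. $\square$

We finish the section by choosing a dual solution that is compatible with mirroring.

**LEMMA 2.5.** *There is a family $\mathcal L$ of pairwise independent pairs with positive demands and total demand $\nu(G)$ that has the following property: if $z,z'\in\mathcal L$ and $z,\bar z'$ are dependent, then $z\le\bar z'$.*

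PROOF. Take an optimal independent family together with its mirror. This multiset is invariant under mirroring, has total demand $2\nu(G)$, and no arc covers more than two of its members. Among all multisets of the same cardinality with these three properties, choose one that maximizes $\sum h(w)^2$.

This multiset is cross-free. Indeed, if $u,w$ cross, replace them by $u\wedge w$ and $u\vee w$, and replace $\bar u,\bar w$ by the mirrors of the new pairs. The three properties persist, and the sum increases.

Delete the members of nonpositive demand, and call the result $\mathcal C$. For a minimum cover $x$,

$$2\nu(G)\le\sum_{w\in\mathcal C}p(w)\le\sum_{w\in\mathcal C}x(w)\le2\nu(G).$$

Hence each arc of $x$ covers exactly two members, and every member lies in a chain of two members, counted with multiplicity. There is no chain of three, since one arc could cover it.

So $\mathcal C$ splits into the family $\mathcal L$ of lower members of these chains and the family of upper members; a repeated member gives one copy to each. Mirroring exchanges the two families. Each is an antichain in a cross-free family, and is therefore independent. The claims follow. $\square$

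We fix $\mathcal L$, call its members *ports*, and put $r=|\mathcal L|$. Their mirrors form the family $\bar{\mathcal L}$. Both families are optimal in Theorem 2.1. Consequently, for every minimum cover, all members of $\mathcal L\cup\bar{\mathcal L}$ are tight, and each arc of the cover covers exactly one member of $\mathcal L$ and one of $\bar{\mathcal L}$. We call the former the *port of the arc*.

## 3. The Algorithm

The algorithm uses nothing but a subroutine for the directed problem. The ports, and all the structures defined below, appear only in the analysis.

```
Algorithm AUGMENT(G, k)
  F ← ∅
  for each two nonadjacent vertices a, b of G do
      if ν(G + F + ab) = ν(G + F) − 2 then F ← F + ab
  D ← a minimum integer cover for G + F
  return F together with the edges underlying the arcs of D
```

**THEOREM 3.1.** *If $n-k$ is even, then* AUGMENT *makes $G$ $k$-connected by adding at most $\nu_k(G)/2+11r$ edges.*

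From now on $d=n-k$ is even, and $F$ and $D$ have their final values. Pairs and covers refer to $G$ unless we say otherwise.

The returned graph is $k$-connected by Theorem 2.1. Also $2|F|+|D|=\nu(G)$, so at most $(\nu(G)+|D|)/2$ edges are returned. It remains to prove that $|D|\le22r$. We use the termination of the greedy step through the following lemma.

**LEMMA 3.2.** *Let $\eta\ge0$ be symmetric, with $|\eta|=|D|$, and suppose that $\overleftrightarrow F+\eta$ is a cover. Then no arc has weight greater than $1/2$ in $\eta$.*

PROOF. Suppose that $\eta(a,b)>1/2$. Deleting the arcs $(a,b)$ and $(b,a)$ from $\eta$ leaves a cover for $G+F+ab$ of size less than $|D|-1$. Hence $\nu(G+F+ab)\le\nu(G+F)-2$. In particular, $a$ and $b$ are nonadjacent in $G+F$.

Let $F_0\subseteq F$ be the edge set at the time when $ab$ was examined. One edge lowers $\nu$ by at most two, so

$$\nu(G+F_0+ab)\le\nu(G+F)-2+2|F\setminus F_0|=\nu(G+F_0)-2.$$

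Thus the algorithm would have added $ab$. $\square$

Both $\overleftrightarrow F+D$ and $\overleftrightarrow F+\bar D$ are minimum covers. Put

$$\xi=(D+\bar D)/2,\qquad x=\overleftrightarrow F+\xi .$$

Then $x$ is a symmetric minimum cover, and *tight* will always mean tight for $x$. Note that $\xi(w)$ is an integer for every tight $w$, and that $\xi(z)=D(z)$ for every port $z$.

### 3.1. The Forest of Tight Pairs

A pair $w$ is *middle* if it crosses no member of $\mathcal L\cup\bar{\mathcal L}$ and there is no port $z$ with $w\le z$ or $\bar w\le z$. Thus every port dependent with a middle pair lies strictly below it. Every member of $\bar{\mathcal L}$ dependent with it lies strictly above it.

Fix an ordering of $V$. A pair $w$ is *small* if $|w^-|\ge2$ and either $h(w)<0$, or $h(w)=0$ and the first vertex of $w^-\cup w^+$ lies in $w^-$. If both sides of $w$ have at least two vertices, then exactly one of $w,\bar w$ is small. Comparing heights shows that a pair between two small pairs is small, and that

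$$\text{if } u,w \text{ are small and } u,\bar w \text{ are comparable, then } u<\bar w.\tag{2}$$

A pair is *critical* if it is small, middle, tight, and has positive demand. Its *port set* $P(w)$ consists of the ports below it. This set is nonempty, as it contains the port of any arc of $x$ covering $w$. By Lemma 2.4(b), critical pairs whose port sets intersect are dependent.

**LEMMA 3.3.** *There is a family $\mathcal S$ of critical pairs with the following properties.*

(i) *The family $\mathcal E=\mathcal L\cup\bar{\mathcal L}\cup\mathcal S\cup\bar{\mathcal S}$ is cross-free.*

(ii) *At most two members of $\mathcal S$ have any given port set.*

(iii) *A critical pair crossing no member of $\mathcal E$ either belongs to $\mathcal S$, or lies between two members of $\mathcal S$ that have the same port set.*

PROOF. Among the families satisfying (i) and (ii), first maximize the number of distinct port sets. Subject to this, maximize the sum of the height differences between members with equal port sets.

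Let $u\notin\mathcal S$ be critical and cross no member of $\mathcal E$. Adding $u$ preserves (i), so its port set already occurs in $\mathcal S$. The members with this port set are comparable with $u$. If $u$ is not between two of them, add $u$ and keep only the least and the greatest pair with this port set. This increases the second objective. $\square$

We call a pair *nested* if it crosses no member of $\mathcal E$.

Members of $\mathcal S$ with intersecting port sets are comparable. Thus the port sets form a laminar family, and there are at most $2r$ of them. Make $\mathcal F=\mathcal L\cup\mathcal S$ a forest by letting the *parent* of $w$ be the least member of $\mathcal S$ strictly above $w$, if there is one.

If two members $w<w^*$ of $\mathcal S$ have the same port set, we call $w$ a *bottom*. In this case $w$ is the only child of $w^*$: every other member of $\mathcal F$ below $w^*$ is below $w$. The forest has at most $5r$ members, and at most $3r$ of them are not bottoms.

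### 3.2. The Rerouting Step

The members of $\mathcal E$ covered by an arc of $\xi$ form a chain. By (2) and the definition of middle pairs, this chain has the form

$$w_0<w_1<\dots<w_i\le\bar w'_j<\dots<\bar w'_1<\bar w'_0,\tag{3}$$

where $w_0,w'_0$ are ports and the other $w_l,w'_l$ belong to $\mathcal S$. Equality is possible only if $i=j=0$. No member of $\mathcal E$ lies strictly between consecutive terms, since the arc would cover it. In particular, $w_0,\dots,w_i$ and $w'_0,\dots,w'_j$ are upward paths in the forest. They are disjoint, because $w_i^-\cap w_j'^-=\emptyset$.

We call the forest edges on these two paths the *tree links* of the arc, and $\{w_i,w'_j\}$ its *bridge*. A *link* is a tree link or a bridge of some arc of $\xi$. The links *leaving* $w\in\mathcal F$ are the bridges at $w$ and the tree link to its parent. The links *entering* $w$ are the tree links from its children.

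Let each arc of $D$ put weight $1/2$ on each of its links, and denote the resulting weights by $f_0$. A nonnegative function $f$ on the links is *admissible* if

- the links leaving each $w\in\mathcal F$ have total weight $\xi(w)$, and
- the links entering each $w\in\mathcal S$ have total weight $\xi(w)$.

Clearly $f_0$ is admissible.

An admissible $f$ can be turned back into arcs. At each port $z$, place mass $D(a,z^+)$ with label $a$, for every $a\in z^-$. Move the mass up the forest, dividing it among the leaving links according to $f$, in any way. Each bridge receives the same amount from its two ends; match these two amounts in any way. Whenever mass $\gamma$ with label $a$ is matched to mass $\gamma$ with label $b$, put weight $\gamma$ on both $(a,b)$ and $(b,a)$. We call the resulting symmetric vector $\eta$ a *realization* of $f$. It has size $|\eta|=\sum_{z\in\mathcal L}D(z)=|D|$.

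A *step* is an ordered pair $(c,c')$ of distinct consecutive terms in the chain (3) of some arc of $\xi$. Each step corresponds to a link. For a nested middle pair $u$, let $L_u(f)$ be the sum of the weights of the corresponding links, taken over all steps with $c\le u<c'$. This is a linear function of $f$.

**LEMMA 3.4.** *Let $f$ be admissible and let $\eta$ be a realization of $f$. For every nested middle pair $u$ we have $\eta(u)=L_u(f)$ and $\xi(u)=L_u(f_0)$. If $\overleftrightarrow F(u)+L_u(f)\ge p(u)$ for all such $u$, then $\overleftrightarrow F+\eta$ is a cover.*

PROOF. The route taken by the mass of an arc of $\eta$ defines a chain of the form (3), and the arc covers this chain. It covers no other member of $\mathcal E$. Such a member would be comparable with every term and would lie between the first and the last, hence strictly inside a step. It follows that $\eta(e)=\xi(e)$ for all $e\in\mathcal E$.

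For the same reason, an arc of $\eta$ or $\xi$ covers a nested middle pair $u$ exactly when its chain has a step with $c\le u<c'$. That step is unique. This proves the two formulas.

By Lemma 2.3(b), it remains to check the nested pairs that are not middle. By symmetry, let $u\le z$ for a port $z$. Since the ports form an antichain, every port dependent with $u$ is above or equal to $u$. So an arc of $\eta$ or $D$ covers $u$ exactly when its port $z_1$ satisfies $z_1\ge u$ and its tail is in $u^-$. For each port and each tail, $\eta$ and $D$ have the same weight. Hence $\eta(u)=D(u)$, and $\overleftrightarrow F(u)+\eta(u)\ge p(u)$. $\square$

### 3.3. Blocks and Light Bridges

We next determine how the tight nested pairs restrict changes of $f_0$.

For a bottom $w$, let $\mathcal U_w$ be the set of tight nested pairs $u$ with $w\le u\le w^*$. These pairs are small and middle. By Lemmas 2.2 and 2.3(a), the set $\mathcal U_w$ is closed under $\vee$.

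An arc of $x$ that covers some $u\in\mathcal U_w$ has its port in $P(w^*)=P(w)$, so it also covers $w$. In particular, an arc of $x$ covering $w^*$ covers all of $\mathcal U_w$. Thus the members of $\mathcal U_w$ have positive demand.

The *type* at $w$ of a bridge $\{w,s\}$ is

$$U(w,s)=\{u\in\mathcal U_w: u\le\bar s\}.$$

A *block* of $w$ is the set of all bridges at $w$ of one type.

**LEMMA 3.5.** *Let $f$ be admissible.*

(a) *If $w$ is a bottom and $u\in\mathcal U_w$, then*

$$L_u(f)=\xi(w^*)+\sum_{s:\;u\in U(w,s)}f\{w,s\}.$$

(b) *Let $u$ be a tight nested middle pair of positive demand. If neither $u$ nor $\bar u$ belongs to any $\mathcal U_w$, then $L_u(f)=\xi(u)$.*

(c) *The total $f_0$-weight of each block is an integer.*

PROOF. (a) If $u=w^*$, the sum is empty and the claim follows from admissibility. Let $u<w^*$, and consider a step with $c\le u<c'$. An arc of $\xi$ with this step covers $u$, and hence $w$. So $w\le c<w^*$, which forces $c=w$. Thus $c'=w^*$, or $c'=\bar s$ for a bridge $\{w,s\}$ with $u\le\bar s$. Conversely, all these steps are counted in $L_u$. Since $w$ is the only child of $w^*$, the tree link between them has weight $\xi(w^*)$.

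(b) By Lemma 3.4, $L_u(f)=L_{\bar u}(f)$. If both sides of $u$ have at least two vertices, we may therefore assume that $u$ is critical. Then $u\in\mathcal S$ by Lemma 3.3(iii), and the claim follows from admissibility.

Otherwise we may assume that $u^-=\{a\}$. There is a port $z<u$, and it is unique because ports are independent. We have $z^-=\{a\}$ and $|z^+|\ge2$. As $z$ and $u$ are tight,

$$x(a,z^+\setminus u^+)=|z^+\setminus u^+|.$$

Lemma 2.4(a), applied to $\bar z$, gives $x(a,v)\le1$ for all $v\in z^+$. Hence $x(a,v)=1$ for all $v\in z^+\setminus u^+$. Since $\xi(a,v)\le1/2$ by Lemma 3.2, these edges $av$ belong to $F$, and $\xi(a,v)=0$. Therefore $\xi(u)=\xi(z)$.

In a step with $c\le u<c'$ we have $c^-=\{a\}$, so $c=z$. Thus $L_u$ is a sum of links leaving $z$. It includes all of them, because $L_u(f_0)=\xi(z)$ and $f_0$ is positive. Hence $L_u(f)=\xi(z)=\xi(u)$.

(c) For $u\in\mathcal U_w$, let $R(u)$ be the set of bridges at $w$ whose type contains $u$. By (a), its $f_0$-weight is the integer $\xi(u)-\xi(w^*)$. Moreover, $R(w)$ contains all bridges at $w$, and $R(u)\cap R(u')=R(u\vee u')$. The claim follows by inclusion–exclusion. $\square$

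For a bridge $\{w,s\}$, define

$$\mu(w,s)=\max\{|u^-|:u\in U(w,s)\}$$

if $w$ is a bottom, and $\mu(w,s)=0$ otherwise. The bridge is *light at $w$* if $\mu(w,s)\le\mu(s,w)$. Every bridge is light at one of its ends at least. The next lemma is the key to the constant bound.

**LEMMA 3.6.** *Let $w$ be a bottom. The types of the bridges that are light at $w$ are linearly ordered by inclusion.*

PROOF. Suppose that $\{w,s\}$ and $\{w,t\}$ are light at $w$, and that there are pairs

$$u_s\in U(w,s)\setminus U(w,t),\qquad u_t\in U(w,t)\setminus U(w,s).$$

We prove that $|u_t^-|>|u_s^-|$. Exchanging $s$ and $t$ then gives a contradiction.

We have $\mu(s,w)\ge\mu(w,s)\ge|u_s^-|>0$. So $s$ is a bottom, and there is $v\in\mathcal U_s$ with $v\le\bar w$ and $|v^-|\ge|u_s^-|$. In particular, $v^-\subseteq w^+$ and $w^-\subseteq v^+\subseteq s^+$.

We claim that $v^-\cap u_t^+=\emptyset$. Suppose not. Then $v$ and $\bar u_t$ are dependent, since $w^-\subseteq v^+\cap u_t^-$.

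The pair $u_t$ is small and nested, and $u_t\not\le\bar s$. By (2), it is independent of both $\bar s$ and $\overline{s^*}$. The first independence, together with $w^-\subseteq u_t^-\cap s^+$, gives

$$u_t^+\cap s^-=\emptyset.$$

The second, together with the fact that $u_t^+$ meets $v^-\subseteq(s^*)^-$, gives

$$u_t^-\cap(s^*)^+=\emptyset.$$

Take an arc of $x$ that covers $s^*$. It also covers $s$ and $v$. Its tail is outside $u_t^+$ and its head is outside $u_t^-$. This contradicts Lemma 2.2 for the tight pairs $v$ and $\bar u_t$, and proves the claim.

Thus $v^-$ and $u_t^+$ are disjoint subsets of $w^+$. By Lemma 2.4(a), $|u_t^+|\le d-|v^-|$. Consequently,

$$|u_t^-|=d+p(u_t)-|u_t^+|>|v^-|\ge|u_s^-|.\qquad\square$$

### 3.4. Proof of Theorem 3.1

We construct an undirected multigraph $\Gamma$. Its vertices are

- one *out-vertex* for each member of $\mathcal F$ that is not a bottom;
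- one vertex for each block of each bottom, which we also regard as an out-vertex of that bottom;
- one *in-vertex* for each member of $\mathcal S$.

Each arc of $D$ gives a *bridge edge*. If its bridge is $\{w,s\}$, this edge joins the out-vertices of $w$ and $s$ to which the bridge belongs. Each tree link of nonintegral $f_0$-weight gives one *tree edge*, joining the out-vertex of the child to the in-vertex of the parent. The tree link leaving a bottom has integral weight, so this is well defined. There are at most $3r$ tree edges.

The number of edges representing a link has the same parity as twice its $f_0$-weight. By admissibility and Lemma 3.5(c), all degrees in $\Gamma$ are even. Fix a decomposition of $\Gamma$ into edge-disjoint cycles. A *passage* consists of two consecutive edges of one of these cycles, taken at a common vertex.

Call a port *rich* if $\xi(z)\ge1$. Recursively, call a member of $\mathcal S$ rich if it has a rich child joined to it by a link of $f_0$-weight at least 1. A bridge edge is *free* if both ends of its bridge are rich.

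*At most $3r$ bridge edges are not free.* Indeed, the arc of such an edge has a forest path that starts at a rich port and reaches a member that is not rich. The link entering the first such member has weight exactly $1/2$. This link gives a tree edge, and no other arc of $D$ uses it.

An assignment of signs $0,+1,-1$ to the edges of $\Gamma$ is *allowed* if one of the following holds.

- The signs sum to zero at every vertex.
- They sum to zero except at two blocks of the same bottom. There the sums are $-j$ and $+j$ for some $j>0$, and the type of the first block is contained in the type of the second.

**LEMMA 3.7.** *No allowed assignment gives $+1$ to a free edge.*

PROOF. Suppose that one does, and let $\{w,s\}$ be the bridge of this edge. If $f_0\{w,s\}\ge1$, put $f=f_0$. Otherwise the bridge is represented by just this one edge. In that case, let $g$ assign to each link the sum of the signs of its edges, and put $f=f_0+\varepsilon g$ for a sufficiently small $\varepsilon$ with $0<\varepsilon<1/2$.

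In both cases $f$ is admissible and $f\{w,s\}>1/2$. By Lemma 3.5, $L_u(f)\ge L_u(f_0)$ for every tight nested middle pair $u$ of positive demand. The other nested middle pairs either have nonpositive demand or are not tight, and so remain covered for small $\varepsilon$. By Lemma 3.4, $\overleftrightarrow F+\eta$ is a cover for every realization $\eta$ of $f$.

Since $w$ is rich, there is a forest path from a rich port $z$ to $w$ whose links all have $f$-weight greater than $1/2$. Since $D$ is integral, some label $a$ has mass at least 1 at $z$. The same holds for $s$, with some label $b$, and the two paths are disjoint. We can therefore send more than $1/2$ of each label to the bridge $\{w,s\}$ and match these amounts. This gives a realization with $\eta(a,b)>1/2$, contradicting Lemma 3.2. $\square$

Every cycle of the decomposition that contains a free edge is odd. Otherwise alternating signs on it would violate Lemma 3.7.

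Call a passage *good* if both its edges are free, it is at an out-vertex of some $w\in\mathcal F$, and the bridge of at least one of its edges is light at $w$.

*Each $w\in\mathcal F$ has at most one good passage.* Suppose that it has two, $Q_1$ and $Q_2$. If they are at different vertices, then $w$ is a bottom. By Lemma 3.6, we may then assume that the type of the block of $Q_1$ is contained in that of $Q_2$. There are two cases.

*Case 1. The passages lie on different cycles.* Both cycles are odd. Sign the first alternately, with $-1$ on both edges of $Q_1$. Sign the second alternately, with $+1$ on both edges of $Q_2$.

*Case 2. The passages lie on the same cycle.* They divide this odd cycle into two paths, one of which has even length. Sign that path alternately, beginning with $-1$ at $Q_1$ and ending with $+1$ at $Q_2$.

In both cases, give sign 0 to all other edges. The assignment is allowed and gives $+1$ to a free edge, contradicting Lemma 3.7.

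It remains to count. Charge each free edge to its passage at an end where its bridge is light. There are three possibilities for the other edge of that passage.

1. It is free. Then the passage is good. There are at most $5r$ good passages, and they receive at most $10r$ charges.
2. It is a bridge edge that is not free. Each such edge lies in two passages, so there are at most $6r$ such charges.
3. It is a tree edge. Only one end of a tree edge is an out-vertex, so there are at most $3r$ such charges.

Hence there are at most $19r$ free edges. Adding the bridge edges that are not free gives $|D|\le22r$, and completes the proof of Theorem 3.1. $\square$

## 4. Connectivity Augmentation

The error in Theorem 3.1 is proportional to the number of ports. So is a lower bound on the price of additional connectivity.

**LEMMA 4.1.** *Let $r$ be the number of ports for target $k$, and let $k\le K\le n-1$. Then $\nu_K(G)\ge\nu_k(G)+(K-k)r$.*

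PROOF. When the target changes from $k$ to $K$, the ports remain independent and the demand of each rises by $K-k$. Apply Theorem 2.1. $\square$

PROOF OF THEOREM 1.2. Denote the given target by $K$. Choose $k\in\{K-22,K-23\}$ so that $n-k$ is even, and run AUGMENT$(G,k)$. The result is $(K-23)$-connected. By Theorem 3.1 and Lemma 4.1, the number of edges added is at most

$$\frac{\nu_k(G)+22r}{2}\le\frac{\nu_K(G)}2.$$

Finally, $\nu_K(G)\le2a_K(G)$, because the edges of an undirected solution can be taken in both directions. $\square$

PROOF OF THEOREM 1.1. Let $K$ be the largest integer with $0\le K\le n-1$ and $\nu_K(G)\le2b$, where $\nu_0(G)=0$. Since $\nu_{k^*}(G)\le2a_{k^*}(G)\le2b$, we have $K\ge k^*$. If $K\le23$, add no edges. Otherwise apply Theorem 1.2 with target $K$. $\square$

For fixed $\varepsilon>0$, we can also reach connectivity at least $(1-\varepsilon)k^*$ within the budget in polynomial time. If $K\ge23/\varepsilon$, the algorithm above does so. Otherwise we apply the algorithm of Jackson and Jordán [2005], which is polynomial for each fixed target, to all targets up to $K$.

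## 5. Running Times

Végh and Benczúr [2008] compute $\nu_k$ and a minimum integer cover in $O(n^7)$ time by a combinatorial algorithm. AUGMENT makes $O(n^2)$ such computations, and binary search finds $K$ with $O(\log n)$ more. The algorithms of Theorems 1.1 and 1.2 are therefore combinatorial and run in $O(n^9)$ time.

## 6. Conclusion

We have shown that, for every graph and every budget, the highest attainable vertex connectivity can be reached within an additive constant in polynomial time. This does not decide whether $a_k(G)$ can be computed exactly in polynomial time. Nor does it improve the worst-case ratio for the number of edges when the target must be met exactly. It does limit any hardness proof: the decision problem is polynomial under the promise that $b$ edges either suffice for connectivity $k$ or do not suffice for connectivity $k-23$.

We have not tried to optimize the constant. Some shift is necessary in Theorem 1.2, since the edgeless graph on $n\ge3$ vertices has $\nu_1=n$ and $a_1=n-1$. It would be interesting to know whether $a_{k-1}(G)\le\lceil\nu_k(G)/2\rceil$ always holds.

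## References

BALINSKI, M. L. 1965. Integer programming: Methods, uses, computations. *Manage. Sci. 12*, 253–313.

BÉRCZI, K. AND KOBAYASHI, Y. 2012. An algorithm for $(n-3)$-connectivity augmentation problem: Jump system approach. *J. Comb. Theory Ser. B 102*, 565–587.

FLEINER, T. 1997. Covering a symmetric poset by symmetric chains. *Combinatorica 17*, 339–344.

FRANK, A. AND JORDÁN, T. 1995. Minimal edge-coverings of pairs of sets. *J. Comb. Theory Ser. B 65*, 73–110.

FRANK, A. AND VÉGH, L. A. 2008. An algorithm to increase the node-connectivity of a digraph by one. *Discrete Optim. 5*, 677–684.

ISHII, T. AND NAGAMOCHI, H. 2000. On the minimum augmentation of an $\ell$-connected graph to a $k$-connected graph. In *Proceedings of SWAT 2000*. Springer.

JACKSON, B. AND JORDÁN, T. 2000. A near optimal algorithm for vertex connectivity augmentation. In *Proceedings of ISAAC 2000*. Springer.

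JACKSON, B. AND JORDÁN, T. 2005. Independence free graphs and vertex-connectivity augmentation. *J. Comb. Theory Ser. B 94*, 31–77.

KORHONEN, T. AND THORUP, M. 2026. Connectivity augmentation is fixed-parameter tractable. arXiv:2605.11757.

MADER, W. 1972. Ecken vom Grad $n$ in minimalen $n$-fach zusammenhängenden Graphen. *Arch. Math. 23*, 219–224.

NOGUCHI, T. AND TERAO, T. 2026. A PTAS for square-free 2-matching. arXiv:2612.02081.

VÉGH, L. A. 2011. Augmenting undirected node-connectivity by one. *SIAM J. Discrete Math. 25*, 695–718.

VÉGH, L. A. AND BENCZÚR, A. A. 2008. Primal-dual approach for directed vertex connectivity augmentation and generalizations. *ACM Trans. Algor. 4*, 2, Article 20.
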